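# Work-Efficient Parallel Connectivity and Graph Traversal with O(n) Bits of Shared Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sage engine of Dhulipala et al. runs work-efficient parallel algorithms on a read-only graph with $n$ vertices and $m=\Omega(n)$ edges. It needs $O(n)$ *words* of writable memory, or $O(n+m/\log n)$ words when edges are filtered. We show that for several of its problems $O(n)$ *bits* suffice, with no asymptotic increase in work.

Our main result is a Las Vegas algorithm for connected components and spanning forest that uses $O(n)$ bits, $O(m)$ expected work and $O(\log^3 n)$ expected depth. In the same space we match Sage's work and depth for graph traversal, breadth-first search, maximal matching (using fetch-and-add and priority-writes) and triangle counting (on sorted adjacency lists). For fixed $\varepsilon>0$, we also compute an unweighted set cover that is $(1+\varepsilon)\ln n$-approximate with high probability, in $O(m)$ expected work and $O(\log^3 n)$ expected depth.

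We assume uncompressed adjacency arrays, test-and-set on single bits, unit-cost random draws, and an additional $O(\log n)$-word stack per processor. Outputs longer than $O(n)$ bits go to a write-only stream.

## 1 Introduction

Non-volatile memory can hold very large graphs, but writing to it is expensive. Dhulipala et al. [1] therefore keep the graph read-only and confine all updates to a smaller DRAM. They formalize this in the Parallel Semi-Asymmetric Model (PSAM), and their engine Sage solves 18 problems in it. The DRAM holds $\Theta(n\log n)$ bits. For maximal matching, set cover and triangle counting it also holds a bit for every edge, and the authors ask which filtering algorithms can do without those bits.

Sequential algorithms need less space. Breadth-first search (BFS) and connected components can be computed in linear time with $O(n)$ bits [4], because a sequential search explores one component at a time. A low-depth algorithm instead grows many clusters at once. To learn which clusters touch, it stores a cluster name at every vertex, and those names take $\Theta(n\log n)$ bits. This suggests a question:

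> *Can connectivity be solved with linear work and polylogarithmic depth when only a constant number of bits per vertex can be written?*

We show that it can. To our knowledge, no earlier algorithm combines linear work and polylogarithmic depth with $o(n\log n)$ bits.

The algorithm begins with the exponential start-time clustering of Miller, Peng and Xu [6]. We choose its parameter so that only $O(n/\log n)$ vertices lie on cluster boundaries, which leaves room to store their cluster names. The difficulty is to find those vertices without storing the names of all the others.

For this we introduce a *label sweep*. It stores names on narrow BFS levels. It crosses a run of wide levels in batches of clusters, chosen by sampling so that each batch either fits in memory or consists of a single cluster. Each adjacency list is read a constant number of times.

The paper makes the following contributions.

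1. **Connectivity and spanning forest** in $O(n)$ bits, $O(m)$ expected work and $O(\log^3 n)$ expected depth (Theorem 4). This saves a factor $\Theta(\log n)$ in memory over [1].
2. **Deterministic traversal and BFS** with the work and depth of [1], in $O(n)$ bits (Theorems 1 and 2). The recent Toggle Tree [5] also stores frontiers in $O(n)$ bits, but its BFS takes $O(m+n\log\rho/\log\log n)$ work for $\rho$ rounds. We remove this overhead.
3. **Algorithms without an edge filter** for maximal matching, unweighted set cover and triangle counting on sorted lists, all within $O(n)$ bits (Theorems 5–7). This is less memory than the question in [1] asks for.

Section 3 gives the assumptions on atomics, randomness, stacks and output. For connectivity and set cover, our $O(\log^3 n)$ depth holds in expectation, whereas that of [1] holds with high probability. Our high-probability bound for these two problems is $O(\log^4 n)$. The work bounds of [1] are themselves expectations, so the bound on expected parallel running time is unchanged.

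## 2 Preliminaries

**Graph Notation.** The input is a simple undirected graph $G=(V,E)$ with $V=\{0,\dots,n-1\}$, stored as uncompressed adjacency arrays. We let $m$ count adjacency entries and assume $m=\Omega(n)$, as in [1]. We write $d(u,v)$ for distance, $d_G$ for the largest finite distance, and $\mathrm{vol}(U)=\sum_{u\in U}(1+\deg u)$. We assume $n$ exceeds a suitable constant and set
$$w=\lfloor(\log_2 n)/2\rfloor,\qquad M=\lceil n/w\rceil .$$
Thus $O(M)$ words are $O(n)$ bits. "With high probability" (whp) means with probability $1-n^{-c}$, for any desired constant $c$.

**Parallel Primitives.** Parallel loops, reductions and prefix sums take linear work and logarithmic depth. Loops and reductions need only the stack. We store a bit vector over $V$ as $M$ *blocks* of $w$ bits. Tables of $O(\sqrt n\log n)$ words let us count the ones in a block, or find its $j$-th one, in constant time.

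The primitive edgeMap [3] takes a set $U$ and Boolean functions $C$ and $F$. It applies $F(u,v)$ to each edge with $u\in U$ for which $C(v)$ is true, and returns the set of vertices $v$ for which some call returned true.

**Known Results.** Besides Chernoff bounds, we use three facts.

*Fact A* [9, 10]. The components and a spanning forest of a multigraph with at most $k$ vertices and $k$ edges can be found in $O(\log k)$ steps on an arbitrary-write CRCW PRAM with $O(k)$ processors and $O(k)$ words. Resolving writes by test-and-set gives $O(k\log k)$ work and $O(\log^2 k)$ depth.

*Fact B* [11]. With priority-writes, a maximal matching of a multigraph with $k\le n$ edges and $O(k)$ vertices can be found in $O(k)$ words, $O(k)$ expected work and $O(\log^2 n)$ depth whp.

The algorithm repeatedly matches the edges whose random priority is locally largest. An edge $uv$ wins with probability at least $1/(\deg u+\deg v)$ and then covers $\deg u+\deg v$ edge endpoints. So each round removes at least half of the edges in expectation, even when there are parallel edges.

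*Fact C* (Finner [12]). Let $f_1,\dots,f_r$ be nonnegative functions of independent random variables. If each variable affects at most $k$ of the functions, where $k\ge1$ is real, then
$$\mathbb E\prod_j f_j^{1/k}\le\prod_j(\mathbb E f_j)^{1/k}.$$

## 3 The PSAM with O(n) Bits

### 3.1 Model Definition

We use the binary-forking threads of the PSAM, with words of $\Theta(\log n)$ bits. *Work* is the number of instructions, and *depth* is the length of the longest dependency chain. The graph lies in the large-memory and is never changed. We restrict the shared small-memory to $O(n)$ bits, for every schedule and every outcome of the random choices.

Test-and-set may be applied to a single bit of a word at unit cost. This is a special case of the fetch-and-or used in [5]. Only the matching algorithm needs other atomics, namely the fetch-and-add and priority-write of [2]. Uniform, Bernoulli and geometric variables are drawn at unit cost, as exponential variables are in [6].

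### 3.2 Discussion

**Stacks.** Our algorithms use $O(\log n)$ stack words along any chain of nested calls. Work stealing on $P$ processors therefore uses $O(P\log n)$ stack words in total [13]. This too is $O(n)$ bits when $P\le n/\log^2 n$.

**Output.** Component labels and matching edges need not fit in $O(n)$ bits. We *emit* them, each exactly once and in any order, to a write-only stream, as is usual for space-bounded algorithms [4]. Storing them in the large-memory at write cost $\omega$ would add $O(\omega n)$ work, and would add $\omega$ to the depth of each emitting step. The BFS tree, spanning forest, number of components, set cover and triangle count all remain in the small-memory, the first two in implicit form.

## 4 A Semi-Asymmetric Engine in O(n) Bits

We use two general techniques. The first is a traversal primitive (Section 4.1).

**Theorem 1.** *After a one-time initialization with $O(M)$ work and $O(\log n)$ depth, edgeMap on a nonempty set $U$ with constant-time $C$ and $F$ runs deterministically in $O(\mathrm{vol}(U))$ work and $O(\log n)$ depth. It uses $O(n)$ bits, apart from any data that $C$ and $F$ keep.*

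This space is optimal if the result is to be stored, because on a perfect matching every subset of $V$ is a possible result.

The second technique is the label sweep (Section 4.2). Table 1 lists the resulting bounds.

| Problem | Work (both) | Sage memory (words) | Sage depth | Depth here, in $O(n/\log n)$ words |
|---|---|---|---|---|
| edgeMap | $O(\mathrm{vol}(U))$ | $O(n)$ | $O(\log n)$ | $O(\log n)$ |
| BFS | $O(m)$ | $O(n)$ | $O(d_G\log n)$ | $O(d_G\log n)$ |
| Connectivity, spanning forest | $O(m)$ expected | $O(n)$ | $O(\log^3 n)$ whp | $O(\log^3 n)$ expected |
| Maximal matching | $O(m)$ expected | $O(n+m/\log n)$ | $O(\log^3 n)$ whp | $O(\log^3 n)$ whp |
| Set cover | $O(m)$ expected | $O(n+m/\log n)$ | $O(\log^3 n)$ whp | $O(\log^3 n)$ expected |
| Triangle counting | $O(m^{3/2})$ | $O(n+m/\log n)$ | $O(\log n)$ | $O(\log n)$ |

*Table 1. Our bounds hold in the model of Section 3. Our set cover ratio holds whp, and triangle counting assumes sorted lists.*

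### 4.1 Graph Traversal

#### 4.1.1 Existing Representations

A list of vertex IDs can be scanned in time proportional to its length, but it may need $n\log n$ bits. A bit vector is small, but it is slow to scan when it is sparse. Choice dictionaries [23] have both advantages sequentially. The Toggle Tree [5] supports parallel access to a set of size $k$ with $O(k(1+\log_w(n/k)))$ work. To get $O(k)$, we list the nonempty blocks and assemble that list at the joins of the computation.

#### 4.1.2 Packed Subsets

**Lemma 1.** *A set $S\subseteq V$ can be stored in $O(M)$ words so that the following hold.*

1. *Membership takes constant time.*
2. *Looping over $S$, clearing $S$ and indexing $S$ each take $O(1+|S|)$ work and $O(\log n)$ depth. Indexing provides a constant-time bijection $S\to\{0,\dots,|S|-1\}$, valid until $S$ changes.*
3. *A fork-join computation may insert vertices into $S$ concurrently, at a constant-factor cost in its work and depth. Each insertion reports whether the vertex was new.*

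*Proof.* Store the bit vector of $S$, an unordered list of its nonempty blocks, and a flag for each block. A loop runs in parallel over the listed blocks and over the ones in each block. Clearing visits only the listed blocks. To index $S$, take prefix sums of the block sizes along the list and store each sum with its block. The index of a vertex is that sum plus its rank inside the block.

An insertion applies test-and-set to the vertex's bit and to its block's flag. The thread that sets the flag *owns* the block. It remains to add the owned blocks to the list.

Reserve two tree nodes for each block. Every subcomputation that owns some blocks returns a binary tree with those blocks as leaves, together with one unused node. A single block supplies one leaf and one unused node. Two results, whether produced in sequence or in parallel, are combined in constant time by making one of their two unused nodes the new root. Each node records how many leaves lie below it.

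The height of the final tree is at most proportional to the depth of the computation. A parallel top-down traversal uses the leaf counts to append its blocks to the list. ∎

We call this structure a *packed subset*. To run edgeMap, loop over $U$ and over each adjacency list, inserting the successful neighbors into an empty packed subset. The later clearing of that subset is charged to these insertions. This proves Theorem 1.

Indexing also lets us attach a word to each vertex of any set of size $O(M)$, with constant-time access. We use this often below.

#### 4.1.3 Case Study: Breadth-First Search

**Algorithm.** Keep a visited bit for each vertex and alternate between two packed subsets for the frontier. Record each vertex's level modulo 3, a standard device in space-bounded BFS.

**Analysis.** Each vertex enters the frontier at most once. Adjacent vertices have levels that differ by at most one, so the residues show which neighbors of $v$ lie one level earlier. The first such neighbor serves as the parent of $v$. Theorem 1 now gives the following.

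**Theorem 2.** *BFS runs deterministically in $O(m)$ work, $O(d_G\log n)$ depth and $O(n)$ bits. It can emit all distances and parents, and it retains a BFS tree in which the parent of $v$ is found with $O(1+\deg v)$ work.*

### 4.2 Label Sweeps

#### 4.2.1 Definitions

A *layering* partitions $V$ into possibly empty levels $L_0,\dots,L_T$, where $T=O(\log^2 n)$. The level $L_0$ is given. It has at most $M$ vertices, each with a vertex ID as its label. In round $t\ge1$, all unvisited neighbors of $L_{t-1}$ join $L_t$. A *start rule* then adds some further unvisited vertices to $L_t$. These vertices are the *centers*, and each is labeled with its own ID. The rule may depend on the levels so far and on its own random choices.

Write $\ell(v)$ for the level of $v$. Levels of adjacent vertices differ by at most one. A neighbor $u$ of $v$ with $\ell(u)=\ell(v)-1$ is a *predecessor* of $v$, and $v$ is then a *successor* of $u$. The *ancestors* of $v$ are the vertices reached from it by zero or more predecessor steps. The vertices with no predecessor are exactly the centers and the vertices of $L_0$. We call them *roots*.

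A *labeling* keeps the root labels and gives every other vertex the label of one of its predecessors. A *boundary vertex* is one that has a neighbor with a different label. A vertex is *ambiguous* if two of its root ancestors have different labels. An unambiguous vertex has the same label in every labeling.

**Theorem 3.** *There is a randomized procedure Sweep that generates the layering and either gives up or emits a labeling. On completion it has stored the roots, the levels modulo 3 and, if there are at most $M$ boundary vertices, those vertices and their labels. Apart from the start rule, it always uses $O(m)$ work, $O(\log^3 n)$ depth and $O(n)$ bits. On a layering with at most $M$ ambiguous vertices, it gives up with probability at most $1/n$.*

#### 4.2.2 Algorithm

Call a level *light* if it has at most $M$ vertices, and *heavy* otherwise. Append an empty level $L_{T+1}$. If $L_a$ and $L_b$ are consecutive light levels, then $X=L_a\cup\dots\cup L_b$ is a *segment*. Every vertex lies in at most two segments, and every edge lies inside some segment. The *sources* of $X$ are the vertices of $L_a$ and the centers in $X$.

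We process the segments in order. When a segment begins, the labels of $L_a$ are in memory, so the label of every source is known. We first run rounds $a+1,\dots,b$ without labels, stopping at the next light level. These rounds record $X$ as a packed subset, along with the center bits and the levels modulo 3.

**Fill.** Let $Y\subseteq X$ have at most $2M$ vertices, and suppose each non-source in $Y$ has a predecessor in $Y$. The subroutine Fill($Y$) indexes $Y$ and searches from the sources in $Y$, following successor edges inside $Y$. The first predecessor to claim a vertex by test-and-set passes on its label. Every step raises the level, so this takes $O(b-a)$ edgeMap calls and $O(1+\mathrm{vol}(Y))$ work.

If $b=a+1$, then $|X|\le2M$. We run Fill($X$) and treat $X$ as a single batch. Otherwise put $s=|X|/M>1$ and $g=\lceil24\ln n\rceil$, and perform three steps.

**Step 1: label a sample.** Sample each vertex of $X$ independently with probability $2g/M$. Give up if more than $4gs$ vertices are sampled.

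Let $A$ initially be the sample, and search backward from it. In this search, each non-source that has just entered $A$ finds its first predecessor and inserts it into $A$. Each vertex is scanned at most once, and the search ends after $O(b-a)$ rounds. Run Fill($A$). The labels it produces are used only in Step 2.

**Step 2: divide the labels into classes.** Sort the labels of the sampled vertices, with multiplicity. As in sample sort [14], take every $g$-th one as a *splitter*. Each distinct splitter forms a *singleton class*. Each open interval between consecutive distinct splitters, including the two outer intervals, forms an *interval class*. There are at most $8s+1$ classes.

**Step 3: process the classes one at a time.** For a class $I$, search without labels from the sources whose labels lie in $I$. Follow successor edges inside $X$, and avoid the vertices of earlier batches of this segment. The set $Y$ that is reached is the *batch* of $I$.

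- If $I$ is a singleton class, every vertex of $Y$ receives its one label. No table is needed, however large $Y$ is.
- If $I$ is an interval class, give up if $|Y|>2M$, and otherwise run Fill($Y$).

**Using a batch.** While the labels of a batch $Y$ are available, we do three things.

- Emit the labels of $Y\setminus L_a$. Those of $L_0$ are emitted at the outset.
- Copy the labels of $Y\cap L_b$ into a table indexed by $L_b$, for use in the next segment.
- Mark $v\in Y$ as a boundary vertex if it has a neighbor in $X\setminus Y$, or a neighbor in $Y$ with a different label.

The newly marked vertices are counted. They are appended with their labels to a list, provided the total stays at most $M$. At the end of the sweep we index the boundary vertices for constant-time lookup.

#### 4.2.3 Analysis

**Correctness.** After each batch, the union of the batches so far is closed under taking successors in $X$. Every $v\in X$ is the end of a successor path from some source. Consider the moment when the class of that source is processed. If $v$ is not yet in a batch, then by closure no vertex of the path is, and the search reaches $v$. Hence the batches partition $X$.

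A source has no predecessor in $X$, so it keeps its own label. Every other vertex receives the label of a predecessor in its batch. The result is therefore a labeling.

Different batches of a segment use disjoint sets of labels. The boundary test is thus exact on the edges inside $X$. Since every edge lies inside some segment, exactly the boundary vertices are marked.

**Probability of Giving Up.** Fix a layering with at most $M$ ambiguous vertices, and a segment that contains a heavy level. The sample size has mean $2gs$, so it exceeds $4gs$ with probability at most $e^{-2g/3}$.

Order the unambiguous vertices of $X$ by label, breaking ties by ID. This order depends only on the layering. Any $M$ consecutive vertices in it contain $2g$ samples in expectation, and fewer than $g$ with probability at most $e^{-g/4}\le n^{-6}$. Suppose this happens for none of the at most $n$ such windows.

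An interval class contains fewer than $g$ sample labels. It therefore contains the labels of fewer than $M$ unambiguous vertices of $X$. Every other vertex in its batch is ambiguous, so the batch has at most $2M$ vertices. A union bound over windows and segments shows that Sweep gives up with probability at most $1/n$.

**Memory Usage.** Each of the $b-a-1$ heavy levels of a segment has more than $M$ vertices, so $b-a\le s+1$. Also $s\le w$. Hence
$$|A|\le4gs(b-a+1)=O(\log^3 n),$$
which is small enough for Fill. At any time we hold a constant number of packed subsets and tables of $O(M)$ words.

**Work.** Within a segment, each adjacency list is scanned $O(1)$ times. Sorting the $O(\log^2 n)$ samples by comparing all pairs costs $O(\log^4 n)=O(M)$.

To find the sources of a class, we scan $L_a$, and we intersect the center bits with $X$ block by block in the relevant range of IDs. This costs $O(M)$ plus the number of sources found, which is $O(|X|)$ over all $O(s)$ classes. A segment therefore costs $O(1+\mathrm{vol}(X))$, and the total is $O(m)$.

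**Depth.** Each of the $O(\log^2 n)$ segments without a heavy level has depth $O(\log n)$. Any other segment has $O(s)$ batches of $O(s)$ rounds each, and so has depth $O(s^2\log n)$. Over these segments $\sum s\le2n/M\le2w$, so $\sum s^2\le4w^2$. The total depth is $O(\log^3 n)$, and Theorem 3 follows. ∎

### 4.3 Graph Algorithms

#### 4.3.1 Connectivity Problems

**Start Times.** Set
$$\beta=\frac1{96w},\qquad R=\left\lceil\frac{\ln(2n)}{\beta}\right\rceil=O(\log^2 n).$$
Let $\xi_u$, for $u\in V$, be independent exponential variables of rate $\beta$, conditioned on all being less than $R$. The conditioning event has probability at least $1/2$. Give $u$ the start time $\sigma_u=R-\lfloor\xi_u\rfloor\in\{1,\dots,R\}$.

Take $L_0=\emptyset$, and make $u$ a center if it is still unvisited when the start rule runs in round $\sigma_u$. This defines a layering with $T=R$ and
$$\ell(v)=\min_u\,\bigl(\sigma_u+d(u,v)\bigr).$$
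Its labelings are the clusterings of [6], with ties broken arbitrarily as in [8]. Define
$$\mathrm{Near}(v)=\{u:\sigma_u+d(u,v)\le\ell(v)+2\},\qquad z_v=|\mathrm{Near}(v)|-1 .$$
The probability estimate below is the argument of [6, 7], adapted to integer start times.

**Lemma 2.** *Every root ancestor of $v$, or of a neighbor of $v$, lies in $\mathrm{Near}(v)$. Moreover, $\Pr[z_v\ge k]\le2(3\beta)^k$ for every integer $k\ge1$.*

*Proof.* Let $c$ be a root ancestor of $v'$, where $d(v',v)\le1$. Since $\ell(c)=\sigma_c$, we have $\sigma_c+d(c,v')\le\ell(v')$. Thus $\sigma_c+d(c,v)\le\ell(v')+1\le\ell(v)+2$.

For the second claim, first drop the conditioning. For $u$ in the component of $v$, put $y_u=\xi_u-d(u,v)$. If $z_v\ge k$, then the $k$ largest values $y_u$ are all less than $y+3$, where $y$ is the $(k+1)$-st largest.

Condition on the set of vertices holding the $k$ largest values, and on the values of all other vertices. The top $k$ values are then independent, each conditioned to exceed $y$. By memorylessness, each is below $y+3$ with probability at most $1-e^{-3\beta}\le3\beta$. Restoring the original conditioning at most doubles the probability. ∎

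It follows that $\mathbb E z_v\le12\beta$. So $Z=\sum_v z_v$ has mean at most $M/8$, and
$$\Pr[Z>M]\le1/8.\tag{1}$$
By Lemma 2, every ambiguous vertex has $z_v\ge1$, and so does every boundary vertex of any labeling. There are thus at most $Z$ vertices of each kind.

**Generating the Centers.** We cannot store the start times, so we reveal them round by round. If $u$ is unvisited when the start rule runs in round $t=R-j$, the history says only that $\sigma_u\ge t$. It is therefore equivalent to make each unvisited vertex a center independently with probability
$$h_j=\Pr\bigl[\lfloor\xi_u\rfloor=j\;\big|\;\lfloor\xi_u\rfloor\le j\bigr]=\frac{e^\beta-1}{e^{\beta(j+1)}-1}.$$
We skip from one success to the next using geometric variables, in one of two ways.

- *Rounds with $j\ge1/\beta$.* Here $h_j\le4\beta e^{-\beta j}$, and these probabilities sum to $O(1)$. Split $V$ into ranges of $w^2$ IDs. In parallel over the ranges, skip through all IDs and ignore successes at visited vertices. The expected work over all these rounds is $O(Rn/w^2+n\sum_j h_j)=O(n)$. In one round a range has $O(w)$ successes in expectation, $O(\log n)$ whp, and never more than $w^2$.
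- *The other $O(w)$ rounds.* In parallel over the blocks, skip through the unvisited vertices only, using the lookup tables. Every success is a new center. The total work is $O(wM+n)=O(n)$, and each round has depth $O(\log n)$.

The start rule thus takes $O(n)$ expected work. Its total depth is $O(\log^3 n)$, both whp and in expectation.

**Algorithm.** An *attempt* has two steps.

1. Run Sweep with this start rule, discarding the emitted labels. Fail if it gives up or finds more than $M$ boundary vertices.
2. For each boundary vertex $v$, count the number $k_v$ of labels other than its own that occur on its neighbors. Fail if $\sum_v k_v>M$. Otherwise store, for each such $v$ and each such label, one edge from $v$ to a neighbor with that label.

Step 2 needs only the stored labels, because a non-boundary neighbor of $v$ has the label of $v$. We enumerate the distinct labels around $v$ in increasing order, using one reduction over its adjacency list to find each next label. We do this once to count and, after a prefix sum, once more to write the edges.

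Repeat independent attempts until one succeeds. Then replace the endpoints of the stored edges by their labels, and index the labels that occur. This gives a multigraph $H$ with at most $M$ vertices and $M$ edges, to which we apply Fact A.

**Spanning Forest.** Define the parent of a non-center to be its first predecessor with the same label. For a non-boundary vertex, every predecessor qualifies. For a boundary vertex, we compare labels as in Step 2. So the parent of $v$ can be computed from the stored data with $O(\deg v)$ work.

A parent step lowers the level and preserves the label. The parent edges therefore form one tree on each *cluster*, meaning the set of vertices with a given label. Two clusters are adjacent in $G$ exactly when they are adjacent in $H$. Adding the original edges behind a spanning forest of $H$ gives a spanning forest of $G$. The number of components is the number of centers minus the number of added edges.

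**Component Labels.** Run a second sweep. Its level $L_0$ consists of the centers that occur in $H$, each labeled with a representative center of its component in $H$. All the other centers of the first sweep start in round 1. Each of those is the only center in its component of $G$, since no edge leaves its cluster.

Every vertex is within distance $R$ of a center, so this is a layering with $T\le R+1$. Two roots have the same label exactly when they lie in the same component. There are no ambiguous vertices, and the sweep emits correct component labels. If it gives up, we rerun it, using a bit vector to avoid emitting any vertex twice.

**Efficiency.** By Lemma 2, $k_v\le z_v$. So when $Z\le M$, an attempt can fail only because Sweep gives up. By (1) and Theorem 3, an attempt succeeds with probability at least $7/8-1/n>1/2$.

Step 2 has expected work
$$O\Bigl(\sum_v(1+\mathbb E z_v)(1+\deg v)\Bigr)=O(m).$$
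Its depth is $O((1+\max_v z_v)\log n)$. By Lemma 2, this is $O(\log^2 n)$ whp and in expectation. Fact A costs $O(M\log M)=O(n)$ work and $O(\log^2 n)$ depth.

The number of attempts is $O(1)$ in expectation and $O(\log n)$ whp, and the same holds for the number of runs of the second sweep. Every table size is checked before the table is written. We have proved our main result.

**Theorem 4.** *Connected components and a spanning forest can be computed by a Las Vegas algorithm that always uses $O(n)$ bits of shared memory. It takes $O(m)$ expected work, and its depth is $O(\log^3 n)$ in expectation and $O(\log^4 n)$ whp. It emits the component labels. It retains a representation of the forest from which all forest edges can be listed in $O(m)$ work and $O(\log n)$ depth.*

#### 4.3.2 Covering Problems

**Maximal Matching.** We repeatedly match a sample of the remaining edges, following Lattanzi et al. [15]. Their union bound over vertex subsets needs samples of size $\Omega(n)$. Our samples have size at most $M$, so we use a sample-compression argument [16] instead.

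Keep a matched bit for each vertex. An adjacency entry is *live* if both of its endpoints are unmatched. Let $r$ be the current number of live entries.

We need constant-time access to a random entry, including the vertex whose list contains it. Let $\bar d=\lceil m/n\rceil$. View the list of $v$ as padded to $\lfloor\deg v/\bar d\rfloor+1$ rows of $\bar d$ *slots* each. There are at most $2n$ rows and $Q=O(m)$ slots in all. In a bit string over the rows, mark the first row of each vertex. For every $w$ bits of the string, store the number of earlier marks and the position of the last one. Prefix sums over blocks build this structure in $O(n)$ work, $O(\log n)$ depth and $O(n)$ bits. It decodes a slot in constant time.

**Algorithm.** Start with $q=1$. While $q<Q/n$, run the following phase.

1. Each of $M$ cells draws $q$ independent uniform slots in parallel. It keeps the first live entry among them in draw order, if there is one.
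2. Index the endpoints of the kept entries, and find a maximal matching of these entries by Fact B. Emit it and mark its endpoints.
3. If this matching has at most $M/100$ edges, double $q$.

Then count the live entries. If $r>2n$, repeat this sampling stage from $q=1$, keeping the edges matched so far.

Once $r\le2n$, cut the slots into at most $M$ ranges of length at most $\lceil Q/M\rceil$, and count the live entries in each. At most $2w$ ranges have more than $M$ live entries. Cut each of those into $O(w^2)$ ranges of at most $M$ slots, which is possible because $Q=O(n^2)$. After recounting, a prefix sum combines consecutive ranges into $O(w)$ groups with at most $2M$ live entries each.

For each group in turn, copy its currently live entries into an array using fetch-and-add, and match them as in Step 2. Afterwards no entry is live, so the matching is maximal.

**Efficiency.** We claim that whp $r\le2N_q$ between phases, where $N_q=Q/q$. This holds initially. It can first fail only if a phase adds at most $M/100$ edges and still leaves more than $N_q$ live entries.

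Fix a set $J$ of at most $M/100$ cells, and condition on their contents. Let $E_J$ be the set of live entries that share no endpoint with those contents. Suppose $|E_J|>N_q$. Then $r>N_q$, so each other cell is nonempty with probability at least $1-1/e$. A nonempty cell holds a uniform live entry, and $|E_J|\ge r/2$. So each other cell independently holds an entry of $E_J$ with probability more than $0.3$.

If the cells of $J$ supply the maximal matching, then no cell holds an entry of $E_J$. Summing over $J$, the phase breaks the claim with probability at most
$$(100e)^{M/100}\,(0.7)^{0.99M}\le e^{-M/4}.$$

A sampling stage has at most $50n/M+O(\log n)=O(\log n)$ phases. So the claim holds whp, and the stage then ends with $r\le2n$. Each phase takes $O(Mq)=O(m/\log n)$ expected work and $O(\log^2 n)$ depth whp. The final groups take $O(Q+wM)=O(m)$ expected work and $O(\log^3 n)$ depth whp. This gives the following.

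**Theorem 5.** *With fetch-and-add and priority-writes, a Las Vegas algorithm emits a maximal matching using $O(n)$ bits, $O(m)$ expected work and $O(\log^3 n)$ depth whp.*

**Set Cover.** The input is now a bipartite incidence graph, with $n$ sets and elements in total, in which every element belongs to some set. Let OPT be the minimum size of a cover.

We use the slowly increasing sampling probabilities of Dhulipala, Dinitz, Łącki and Mitrović [17]. We have no room for residual set sizes, so we estimate them by sampling, as local algorithms do [24]. Stopping at residual size $\Theta(\log n)$ keeps the cost of these estimates linear. A final check gives the approximation ratio whp.

**Algorithm.** Fix $\varepsilon\in(0,1/2)$ and put $\gamma=1+\varepsilon$. Constants may depend on $\varepsilon$. Let $U$ be the set of uncovered elements. An attempt uses the thresholds $\tau=n,\,n/\gamma,\,n/\gamma^2,\dots$ for as long as $\tau\ge\varepsilon\ln n$.

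For each threshold, run steps $i=0,1,\dots$ with $p_i=\min(1,\gamma^i/n^3)$, ending after the step with $p_i=1$. In step $i$, each set $S$ with $|S|\ge\tau$ that has not been examined under this threshold is examined with probability $p_i$.

An examined set estimates $|S\cap U|$ from $\lceil C|S|\ln n/\tau\rceil$ independent uniform members, where $C$ is a large constant. It *passes* if the estimate is at least $\tau/\sqrt\gamma$. After all tests of the step, the passing sets are taken and their elements are covered.

Let $K$ be the number of sets taken. Give an element first covered under threshold $\tau$ the price $1/(\gamma\tau)$, and let $\Lambda$ be the total price. Only this total is stored. Accept the attempt if
$$K\le\gamma^5\Lambda+9/\varepsilon,\tag{2}$$
and otherwise start again. After acceptance, each remaining element chooses the first set that contains it.

**Approximation.** By Chernoff bounds, whp every examined set with $|S\cap U|\ge\tau$ passes, and every examined set with $|S\cap U|<\tau/\gamma$ fails. We may therefore analyze a process in which these two outcomes are enforced, since it agrees with the real one whp. Fix all test samples in advance. Under one threshold, a set that would fail now would then also fail later.

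When threshold $\tau$ ends, every set has fewer than $\tau$ uncovered elements. So when threshold $\tau$ begins, every set has at most $\gamma\tau$. In any set, the $j$-th last element to be priced thus has price at most $1/j$. Summing over an optimal cover gives
$$\Lambda\le(1+\ln n)\,\mathrm{OPT}.$$
At most $\gamma\varepsilon\ln n\cdot\mathrm{OPT}$ elements remain after the last threshold. Together with (2), this bounds the size of the cover by $(1+O(\varepsilon))\ln n\cdot\mathrm{OPT}$ for large $n$.

**Lemma 3.** *In the enforced process, (2) holds with probability at least $1/2$.*

*Proof.* Condition on the history before step $i$ of threshold $\tau$. Call a set a *candidate* if it can still be examined and would pass. For $e\in U$, let $x_e$ be $p_i$ times the number of candidates containing $e$. Put
$$\Phi_i=\frac1{\gamma\tau}\sum_{e\in U}x_e.$$
Let $K_i$ and $\Lambda_i$ be the contributions of this step to $K$ and $\Lambda$.

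Every candidate has at least $\tau/\gamma$ uncovered elements. So $K_i$ is binomial with mean at most $\gamma^2\Phi_i$. Since $\exp(\varepsilon)-1\le\gamma\varepsilon$,
$$\mathbb E\exp(\varepsilon K_i-\varepsilon\gamma^3\Phi_i)\le1.\tag{3}$$

Let $f_e=\exp(\varepsilon x_e)$ if $e$ stays uncovered in this step, and $f_e=1-\varepsilon$ otherwise. The first case has probability at most $\exp(-x_e)$. By convexity, $\exp(\varepsilon x)\le1-\varepsilon+\varepsilon\exp(x)$. These two bounds give $\mathbb E f_e\le1$.

The coin of a candidate affects at most $\gamma\tau$ of the functions $f_e$. Fact C therefore gives $\mathbb E\prod_e f_e^{1/(\gamma\tau)}\le1$. The family of candidates only shrinks, and $p_{i+1}\le\gamma p_i$. Hence $\Phi_{i+1}/\gamma$ is at most the sum of $x_e/(\gamma\tau)$ over the elements that stay uncovered. Using $1-\varepsilon\ge\exp(-\gamma\varepsilon)$, we obtain
$$\mathbb E\exp(\varepsilon\Phi_{i+1}/\gamma-\varepsilon\gamma\Lambda_i)\le1,\tag{4}$$
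where $\Phi_{i+1}=0$ after the last step of a threshold.

Both (3) and (4) hold conditionally on the history. For each of them, the product of the exponentials over all steps and thresholds thus has expectation at most 1. By Markov's inequality, with probability at least $1/2$ both products are at most 4. In that case
$$K\le\gamma^3\sum\Phi_i+\frac{\ln4}{\varepsilon},\qquad \sum_{i\ge1}\Phi_i\le\gamma^2\Lambda+\frac{\gamma\ln4}{\varepsilon},$$
where the sums range over all thresholds. Each of the $O(\log n)$ terms $\Phi_0$ is at most $m/n^3\le1/n$. Since $(\gamma^4+1)\ln4<8.5$, inequality (2) follows. ∎

**Efficiency.** Only $O(m/\log n)$ sets have size at least $\varepsilon\ln n$. We keep them in a packed subset and select from it those of size at least $\tau$ once per threshold. This takes $O(m)$ work in total.

Under threshold $\tau$, a set with $|S|\ge\tau$ spends $O(|S|\log n/\tau)$ work on coins and samples. Over the thresholds $\tau\ge\varepsilon\ln n$, this geometric series sums to $O(|S|)$. Covering elements costs $O(m)$.

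An attempt has $O(\log^2 n)$ steps of depth $O(\log n)$ and uses a constant number of packed subsets. By Lemma 3, the number of attempts is $O(1)$ in expectation and $O(\log n)$ whp. Rescaling $\varepsilon$ gives the following.

**Theorem 6.** *For fixed $\varepsilon>0$, an unweighted set cover can be computed using $O(n)$ bits, $O(m)$ expected work and $O(\log^3 n)$ expected depth ($O(\log^4 n)$ whp). The output is always a cover, and its size is at most $(1+\varepsilon)\ln n\cdot\mathrm{OPT}$ whp.*

#### 4.3.3 Substructure Problems

Sage uses its filter in triangle counting to orient the edges by degree. On sorted lists, standard search-based intersection makes this unnecessary. We include the elementary argument to complete the list of filtering problems.

**Algorithm.** Sum over all edges the number of common neighbors of the two endpoints, and divide by three. Let the two lists have lengths $x\le y$, and put $L=\lceil\log_2 n\rceil$.

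If $y\ge xL^2$, binary search the longer list for each entry of the shorter one, in parallel.

Otherwise, divide the ID range into $\lceil(x+y)/L^3\rceil$ intervals, each containing $O(L^3)$ entries of the two lists. If there is more than one interval, each finds its own endpoints in $O(L)$ time by selection in two sorted arrays. Within an interval, binary search the second sublist for the median of the first, and recurse on both sides in parallel.

**Efficiency.** The first case costs $O(xL)=O(\sqrt{xy})$. In the second case, finding the endpoints costs $O((x+y)/L^2)=O(x)$.

Consider an interval whose sublists have lengths $x_j$ and $y_j$. At recursion depth $k$ there are at most $2^k$ searches in disjoint ranges. A search in a range of length $t$ costs $O(1+\sqrt t)$, so these searches cost $O(2^k+\sqrt{2^ky_j})$ together. The interval thus costs $O(1+x_j+\sqrt{x_jy_j})$. By Cauchy–Schwarz, the whole intersection costs $O(\sqrt{xy})$.

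The depth is $O(L+\log^2L)=O(\log n)$. A second use of Cauchy–Schwarz gives
$$\sum_{uv\in E}\sqrt{\deg u\,\deg v}\le\sqrt m\,\Bigl(\sum_{u,v\in V}\deg u\,\deg v\Bigr)^{1/2}=m^{3/2}.$$

**Theorem 7.** *On sorted adjacency lists, triangles can be counted deterministically in $O(m^{3/2})$ work and $O(\log n)$ depth, with no writable memory beyond the stacks.*

## 5 Related Work

The closest work is Sage [1]. Its connectivity algorithm applies the clustering bound of Miller, Peng, Vladu and Xu [7] with constant $\beta$, and it stores a label at every vertex. Lowering $\beta$ shrinks the contracted graph but leaves the label array in place. Theorem 3 is what removes that array. The later read-only semi-external model [18] also assumes that the vertices fit in fast memory, and it includes a triangle-counting algorithm designed for that setting.

Ben-David et al. [19] and Gu, Obeya and Shun [20] reduce the space for parallel connectivity through implicit decompositions. Their work grows by the factor by which the space shrinks. Kosowski [21] gives a sequential time–space trade-off for $s$–$t$ connectivity, with polylogarithmic overheads. Goodrich and Sridhar [25] study parallel in-place algorithms that may overwrite their input.

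For set cover, Blelloch, Peng and Tangwongsan [22] obtain linear expected work and a worst-case approximation guarantee, using linear writable space. The linear-work algorithm of [17] guarantees its ratio in expectation. Both ratios are logarithmic in the largest set size, which is stronger than Theorem 6 when all sets are small.

## 6 Conclusion

A constant number of shared writable bits per vertex is enough for connectivity with linear expected work and polylogarithmic depth. It is also enough for work-efficient traversal and, under the assumptions stated above, for the three problems whose bounds in Sage require a bit per edge.

Our results are theoretical, and they do not cover compressed inputs or the other problems in Sage's suite. It remains open whether the $O(\log^3 n)$ depth of Theorem 4 can be made to hold with high probability, and whether label sweeps extend to biconnectivity.
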